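\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prank}{prank}
\DeclareMathOperator{\diag}{diag}

\title{Tensor Completion for Signed Mixtures of\\ Partial Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubjas and Rosen showed that the diagonals of rank-one probability matrices are described by the inequality $\sum\sqrt{a_i}\le 1$. We ask what remains of this test for a probability tensor that is a sum of $r$ terms, where each term factors along its own bipartition of the variables and the terms may cancel. We prove that $\sum\sqrt{a_i}\le\sqrt r$ for tensors of every order. The bound is sharp, and we list all completions of the diagonals that attain it. It follows from a general inequality: the partition rank of a complex tensor is at least the sum of the moduli of its diagonal entries, each divided by the $\ell_1$ norm of its slice. This contains both the Fan--Hoffman rank bound for matrices and the complex case of the diagonal lemmas of Tao and Naslund.

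\noindent{\bf Key words:} tensor completion; independence model; mixture model; slice rank; partition rank; Fan--Hoffman inequality.

\noindent{\bf AMS subject classifications:} 15A83; 15A69; 15A45; 62R01.
\end{abstract}

\section{Introduction}

Let $d\ge2$. A tensor $T=(T_x)_{x\in[n]^d}$ is \emph{split} if $T_x=A(x_S)A'(x_{S^c})$ for some set $\varnothing\ne S\subsetneq[d]$ and some complex tensors $A,A'$. The \emph{partition rank} $\prank T$ is the least number of split tensors with sum $T$, where $S$ may change from term to term \cite{Naslund}. It is the matrix rank for $d=2$ and the slice rank \cite{Tao} for $d=3$. A \emph{probability tensor} is a nonnegative tensor with total sum one.

We write $\diag(a)$ for the partial tensor in which only the entries $T_{i\dots i}=a_i$ are specified. An \emph{$r$-completion} of a partial tensor is a probability tensor of partition rank at most $r$ that has the specified entries. We study two questions.

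\begin{problem}\label{prob:image}
What does the existence of an $r$-completion of $\diag(a)$ force on $a$? Can cancellation between the $r$ terms produce much larger diagonals than nonnegative terms can?
\end{problem}

\begin{problem}\label{prob:fiber}
Describe all $r$-completions of the extremal diagonals.
\end{problem}

The answers do not depend much on $d$. An $r$-completion exists only if $\sum\sqrt{a_i}\le\sqrt r$. When the $a_i$ are small, this condition is nearly sufficient, even with nonnegative terms. When equality holds there are finitely many $r$-completions, and none of them needs cancellation.

\begin{example}\label{ex:intro}
Take $d=r=3$, $n=6$ and
\[
a=\tfrac1{147}\,(1,4,9,16,25,36),\qquad\text{so that}\qquad \sum\sqrt{a_i}=\sqrt3 .
\]
One $3$-completion $P$ is given by
\begin{align*}
147\,P={}&(e_{111}+6e_{166}+6e_{611}+36e_{666})+(4e_{222}+10e_{252}+10e_{525}+25e_{555})\\
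&+(9e_{333}+12e_{334}+12e_{443}+16e_{444}),
\end{align*}
where $e_{ijk}=e_i\otimes e_j\otimes e_k$. The three brackets split off the first, second and third index respectively. Choosing this index freely in each bracket gives $27$ completions. We will show that there are no others, and that there are none at all once any $a_i$ is increased.
\end{example}

The case $r=1$, $d=2$ is due to Kubjas and Rosen \cite{KR}, who proved that for $n\geq 2$ a completion exists exactly when $\sum\sqrt{a_i}\le1$, and that it is unique in the case of equality. They proposed higher order and higher rank as further directions. Later papers treat rank-one tensors \cite{KKKR}, log-linear models \cite{CRY} and matrices of low nonnegative rank \cite{KM}. For matrices of any rank, the bound $\sum\sqrt{a_i}\le\sqrt r$ follows from the inequality
\begin{equation}\label{eq:FH}
\sum_i\frac{|A_{ii}|}{\sum_j|A_{ij}|}\le\operatorname{rank}A
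\end{equation}
of Fan and Hoffman \cite{FH}. Lavi recently refined \eqref{eq:FH} to a bin packing theorem, and used it to find the least $\ell_1$ norm of a matrix with given diagonal and bounded rank \cite[Theorems 3.3 and 5.4]{Lavi}. On the tensor side, Tao \cite{Tao} and Naslund \cite[Lemma 11]{Naslund} proved, over any field, that the slice rank and the partition rank of a diagonal tensor count its nonzero entries. These lemmas need the off-diagonal entries to vanish, whereas in a completion problem only their total size is known. We extend \eqref{eq:FH} to partition rank with no loss in the constant. We know of no earlier such extension, even for slice rank in order three.

In statistical terms, a split probability tensor is the law of variables $X_1,\dots,X_d$ for which the group $X_S$ is independent of the group $X_{S^c}$. A sum of $r$ nonnegative split tensors describes a population with $r$ hidden classes, each satisfying some independence statement of this kind. The number $a_i$ is the probability that all variables take the value $i$. Partition rank is the algebraic relaxation of this model, as rank is of nonnegative rank.

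The relaxation is a large one. The matrix $((i-j)^2)$ has rank at most three, but it needs at least $\log_2n$ nonnegative rank-one terms because its rows have distinct supports. Nor can the problem be reduced to matrices by flattening or marginalizing. The tensor $\delta_{ij}+\delta_{jk}+\delta_{ik}$ has partition rank at most three, while all its flattenings and two-way marginals have rank $n$.

\textbf{Outline.}
Section~\ref{sec:completability} is about Problem~\ref{prob:image}. We treat nonnegative terms in Section~\ref{sec:mixtures} and prove the key estimate in Section~\ref{sec:contraction}. The main results are the rank inequality, Theorem~\ref{thm:main}, and its consequence for completability, Theorem~\ref{thm:completability}. Section~\ref{sec:general} passes to arbitrary patterns. In Section~\ref{sec:completions}, Theorem~\ref{thm:completions} solves Problem~\ref{prob:fiber}, and NP-hardness of completability follows. Section~\ref{sec:generalizations} discusses terms with more than two factors and records what we leave open.

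\section{Completability: A Square-Root Inequality}\label{sec:completability}

For a complex tensor $T$ we write
\[
\|T\|_1=\sum_x|T_x|,\qquad R^k_i(T)=\sum_{x:\,x_k=i}|T_x|,\qquad h(T)=\sum_{i=1}^n\frac{|T_{i\dots i}|}{R^1_i(T)} .
\]
Throughout the paper $0/0=0$. Whenever we speak of $\diag(a)$, we assume that $n\ge2$ and that all $a_i$ are positive.

\subsection{Mixtures without Cancellation}\label{sec:mixtures}

Call a probability tensor an \emph{$r$-mixture} if it is a sum of at most $r$ nonnegative split tensors. For $B\subseteq[n]$ and $\varnothing\neq S\subsetneq[d]$, define the split tensor
\begin{equation}\label{eq:block}
P_{B,S}(a)=\Big(\sum_{i\in B}\sqrt{a_i}\;e_i^{\otimes S}\Big)\otimes\Big(\sum_{j\in B}\sqrt{a_j}\;e_j^{\otimes S^c}\Big).
\end{equation}
For $i,j\in B$, it has the entry $\sqrt{a_ia_j}$ at the position that equals $i$ on $S$ and $j$ on $S^c$. The brackets in Example~\ref{ex:intro} have this form. For $d=2$ these are the blocks of the extremal matrices in \cite[Theorem 5.4]{Lavi}.

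\begin{proposition}\label{prop:mixtures}
The partial tensor $\diag(a)$ can be completed to an $r$-mixture if and only if some partition $\pi$ of $[n]$ into at most $r$ blocks satisfies
\begin{equation}\label{eq:partition}
\sum_{B\in\pi}\Big(\sum_{i\in B}\sqrt{a_i}\Big)^2\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $f(b)=(\sum_i\sqrt{b_i})^2=\sum_{i,j}\sqrt{b_ib_j}$, a concave function of $b\ge0$. By Cauchy--Schwarz, a nonnegative split tensor with diagonal $b$ has total sum at least $f(b)$. An $r$-mixture therefore gives a decomposition $a=b^1+\dots+b^r$ with $b^t\ge0$ and $\sum_tf(b^t)\le1$. The decompositions of $a$ into $r$ nonnegative vectors form a product of $n$ simplices, and the concave function $\sum_tf(b^t)$ is minimized at a vertex. At a vertex each $a_i$ is assigned to a single $b^t$, which gives \eqref{eq:partition}.

Conversely, fix any $S$. If \eqref{eq:partition} holds, then $\sum_{B\in\pi}P_{B,S}(a)$ has diagonal $a$ and total sum at most one. If some block has at least two elements, pick $i$ in it, multiply the $i$-th coefficient of the first factor by $1+t$, and divide that of the second factor by $1+t$. If all blocks are singletons, add $t\,e_2^{\otimes S^c}$ to the second factor of the block $\{1\}$. In both cases the diagonal is unchanged, and the total sum is continuous and unbounded in $t\ge0$. It equals one for some $t$.
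\end{proof}

The first half of this proof needs the $\ell_1$ norms of the terms to add up to one. When terms may cancel, it gives nothing.

\subsection{Contracting One Index}\label{sec:contraction}

We follow the induction of Tao and Naslund. They contract the last index against a vector $z$ that annihilates every term in which this index is split off alone. If there are $c$ such terms, then $z$ is confined to a subspace $K$ of codimension at most $c$. For a diagonal tensor it is enough to take $z\in K$ of maximal support. We need much more, namely a vector $z\in K$ whose contraction lowers $h$ by essentially at most $c$.

This is a statement about two matrices. Let $Q$ be a complex and $N$ a nonnegative $n\times n$ matrix. In the application, $Q$ holds the entries $T_{i\dots il}$ and $N$ records the size of all other entries. Put $M_{il}=|Q_{il}|+N_{il}$ and
\[
F_i(z)=\frac{|(Qz)_i|}{|(Qz)_i|+\sum_lN_{il}|z_l|}\qquad(z\in\C^n).
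\]
We will choose $z$ by projecting a vector of random phases onto $K$. The projection comes from a variant of Lewis's change of density \cite{Lewis}, in which the weights have prescribed lower bounds. For vectors, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:weights}
Let $K\subseteq\C^n$ be a subspace of codimension $c$, and let $q\in(0,1]^n$. There are weights $\omega_l\in[q_l,1]$ and vectors $\theta_l\in\C^c$ with $|\theta_l|\le1$ such that
\[
\sum_l\omega_l\theta_l\theta_l^*=I_c,\qquad K=\Big\{z:\sum_l\omega_lz_l\theta_l=0\Big\},\qquad |\theta_l|=1\ \text{ whenever }\ \omega_l>q_l .
\]
\end{lemma}

\begin{proof}
If $c=0$, take $\omega=q$. Otherwise write $K=\{z:\sum z_ly_l=0\}$, where $y_1,\dots,y_n$ span $\C^c$, and put $G(\omega)=\sum_ly_ly_l^*/\omega_l$. Since $G(\omega)\succeq G(\mathbf 1)/\max_l\omega_l$, the function $\log\det G(\omega)+\sum_l\omega_l$ attains its minimum on $\{\omega\ge q\}$. At a minimizer set $\theta_l=G(\omega)^{-1/2}y_l/\omega_l$. The first two identities are then immediate. The partial derivative with respect to $\omega_l$ is $1-|\theta_l|^2$, so this number is nonnegative, and it vanishes if $\omega_l>q_l$. Finally, the first identity gives $\omega_l|\theta_l|^2\le1$, so $\omega_l\le 1$ also when $\omega_l>q_l$.
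\end{proof}

Write $s_l=|\theta_l|$. Let $\eps_1,\dots,\eps_n$ be independent and uniform on the unit circle, and set
\begin{equation}\label{eq:z}
z_l=\eps_l-\sum_j\omega_j(\theta_l^*\theta_j)\,\eps_j .
\end{equation}
Lemma~\ref{lem:weights} shows that $z\in K$ and that
\begin{equation}\label{eq:noise}
\sum_j\omega_j^2|\theta_l^*\theta_j|^2\le\sum_j\omega_j|\theta_l^*\theta_j|^2=s_l^2 .
\end{equation}
The $\eps_j$ are orthonormal, so $\E|z_l|^2\le1-2\omega_ls_l^2+s_l^2$. In particular
\begin{equation}\label{eq:moments}
\E|z_l|^2\le2,\qquad \E|z_l|\le1+s_l^2/2 .
\end{equation}

The next lemma is the main step. Its last assertion is needed only in Section~\ref{sec:completions}.

\begin{lemma}\label{lem:row}
Suppose that every row of $M$ sums to one and that $q_i:=Q_{ii}>0$ for all $i$. Take $\omega,\theta$ from Lemma~\ref{lem:weights} and $z$ from \eqref{eq:z}. Then for every $i$,
\begin{equation}\label{eq:row}
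\E F_i(z)\ge q_i-\ell_i,\qquad\text{where}\quad \ell_i=\Big(\omega_i-\frac{q_i}2\Big)s_i^2+\frac{q_i}2\sum_lM_{il}s_l^2 .
\end{equation}
If equality holds and $\theta_i\ne0$, then $s_i=1$, $\omega_i=q_i$, and for all $j$ we have $N_{ij}=0$ and $Q_{ij}=\omega_j\theta_i^*\theta_j$.
\end{lemma}

\begin{proof}
\noindent\textbf{Rewriting the bound.}
Fix $i$ and abbreviate $q=q_i$, $\omega=\omega_i$, $s=s_i$. Put $\rho=\sum_{l\ne i}|Q_{il}|$ and $\nu=\sum_lN_{il}$, so that $q+\rho+\nu=1$. Put also
\[
m=\sum_l|Q_{il}|s_l,\qquad v=\frac12\sum_lN_{il}s_l^2,\qquad D=\frac12\sum_{l}|Q_{il}|(s-s_l)^2+\frac12\nu s^2,\qquad\alpha=q-\omega sm .
\]
Expanding the squares gives $sm+v+D=\frac12s^2+\frac12\sum_lM_{il}s_l^2$. Hence
\begin{equation}\label{eq:target}
q-\ell_i=\alpha-q(v+D)-(\omega-q)s(s-m)\le\alpha-q(v+D),
\end{equation}
because $\omega>q$ implies $s=1\ge m$. With $\eta=\sum_l\overline{Q_{il}}\,\theta_l$ we have $|\eta|\le m$ and
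\begin{equation}\label{eq:expansion}
(Qz)_i=\sum_j\big(Q_{ij}-\omega_j\eta^*\theta_j\big)\eps_j .
\end{equation}

\smallskip\noindent\textbf{The case $\alpha\le0$.}
Here \eqref{eq:row} follows from \eqref{eq:target} and $F_i\ge0$. Equality forces $\alpha=D=0$ and $(Qz)_i=0$ almost surely. From $\alpha=0$ we get $s>0$, and then $D=0$ gives $\nu=0$ and $m=s$. Thus $q=\omega s^2$. This rules out $\omega>q$, so $\omega=q$ and $s=1$. By \eqref{eq:expansion}, $Q_{ij}=\omega_j\eta^*\theta_j$ for all $j$. Taking $j=i$ gives $\eta^*\theta_i=1$, and since $|\eta|\le1$ we conclude that $\eta=\theta_i$. This proves the lemma in this case.

From now on $\alpha>0$. We will prove \eqref{eq:row}, with strict inequality unless $s=0$.

\smallskip\noindent\textbf{Truncation.}
Write $(Qz)_i=\gamma\eps_i+W$, where $W$ is a combination of the $\eps_j$ with $j\ne i$. By \eqref{eq:expansion}, $|\gamma|\ge\alpha$. Let $\eps'=\gamma\eps_i/|\gamma|$, let $W'$ be the point nearest to $\alpha W/|\gamma|$ in the closed disc of radius $\alpha$ about $0$, and put
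\[
X=|\alpha\eps'+W'|,\qquad Y=\sum_lN_{il}|z_l| .
\]
The disc contains $-\alpha\eps'$, so $X\le\big|\alpha\eps'+\alpha W/|\gamma|\big|\le|(Qz)_i|$. Also $|W'|\le\min(|W|,\alpha)$.

Condition on the $\eps_j$ with $j\neq i$. Then $W'$ is constant and $\eps'$ is uniform on the circle. The function $\zeta\mapsto|\alpha+W'\zeta|^{1/2}$ is subharmonic, so the conditional mean of $\sqrt X$ is at least $\sqrt\alpha$. The conditional mean of $X^2$ is $\alpha^2+|W'|^2$. Therefore
\[
\E\sqrt X\ge\sqrt\alpha,\qquad \E X\le\alpha+\E\psi(|W|),\qquad\text{where}\quad\psi(t)=\sqrt{\alpha^2+\min(t,\alpha)^2}-\alpha .
\]
By \eqref{eq:moments}, $\E Y\le\nu+v$. The inequality of arithmetic and geometric means gives
\[
F_i(z)\ge\frac X{X+Y}\ge2\sqrt{\alpha X}-\alpha(X+Y).
\]
We take expectations and use $\nu=1-q-\rho$, $\alpha\le q$ and \eqref{eq:target}. The result is
\[
\E F_i(z)-(q-\ell_i)\ \ge\ \Gamma:=\alpha\big(q-\alpha+\rho-\E\psi(|W|)\big)+qD .
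\]

\smallskip\noindent\textbf{The case $0<\alpha\le2q/3$.}
Here $\psi\le(\sqrt2-1)\alpha<\alpha/2\le q-\alpha$, so $\Gamma>0$.

\smallskip\noindent\textbf{The case $\alpha>2q/3$.}
Let $z_l'$ be $z_l$ with its multiple of $\eps_i$ removed. Then $W=W_0+W_1$, where $W_0=\sum_{l\ne i}Q_{il}z_l'$ and $W_1=qz_i'$. Since $\E|z'_l|^2\le\E|z_l|^2$, the bounds \eqref{eq:moments} and \eqref{eq:noise} give
\[
\E|W_0|\le\sqrt2\,\rho,\qquad \E|W_1|^2\le q^2s^2 .
\]
The function $\psi$ is nondecreasing, has Lipschitz constant $1/\sqrt2$, and satisfies $\psi(t)\le t^2/(2\alpha)$. Hence
\[
\E\psi(|W|)\le\frac{\E|W_0|}{\sqrt2}+\frac{\E|W_1|^2}{2\alpha}\le\rho+\frac{q^2s^2}{2\alpha}.
\]
Next, $s-m=\sum_{l\ne i}|Q_{il}|(s-s_l)+\nu s$, so Cauchy--Schwarz gives $(s-m)^2\le2(1-q)D$. As $4q(1-q)\le1$, it follows that $D\ge2q(s-m)^2$. Finally $q-\alpha=\omega sm\ge qsm$. Altogether,
\[
\Gamma\ge q^2\Big(\frac23sm-\frac12s^2+2(s-m)^2\Big)=q^2\Big(2\big(m-\tfrac56s\big)^2+\frac19s^2\Big).
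\]
This is nonnegative, and it is positive unless $s=0$.
\end{proof}

Call the pair $(Q,N)$ \emph{balanced} if it satisfies the hypotheses of Lemma~\ref{lem:row} and, in addition, $\sum_iq_iM_{il}=q_l$ for all $l$. For a balanced pair, the losses $\ell_i$ add up to exactly the codimension:
\begin{equation}\label{eq:budget}
\sum_i\ell_i=\sum_i\omega_is_i^2=\operatorname{tr}I_c=c .
\end{equation}
The general case follows by rescaling.

\begin{proposition}\label{prop:contraction}
For every complex $Q$, every nonnegative $N$ and every subspace $K\subseteq\C^n$,
\[
\sup_{z\in K}\ \sum_iF_i(z)\ \ge\ \sum_i\frac{|Q_{ii}|}{\sum_lM_{il}}-\operatorname{codim}K .
\]
\end{proposition}

\begin{proof}
Adding $\delta>0$ to all entries of $N$ does not increase the left side, and it changes the right side by $o(1)$ as $\delta\to0$. So we may assume that $N$ is positive. Multiplying the rows of $Q$ by phases, we may assume that $Q_{ii}\ge0$. We may also assume that some $Q_{ii}$ is nonzero.

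The function $\varphi(p)=\sum_iQ_{ii}p_i/(Mp)_i$ is continuous and homogeneous of degree zero on the nonzero vectors $p\ge0$. Let $p$ be a maximizer and let $J$ be its support. For $i,l\in J$ put
\[
Q'_{il}=\frac{Q_{il}p_l}{(Mp)_i},\qquad N'_{il}=\frac{N_{il}p_l}{(Mp)_i},\qquad M'_{il}=|Q'_{il}|+N'_{il},\qquad q_i=Q'_{ii}.
\]
The rows of $M'$ sum to one, and $\sum_{i\in J}q_i=\varphi(p)\ge\varphi(\mathbf 1)>0$. For $l\in J$,
\[
0=p_l\frac{\partial\varphi}{\partial p_l}(p)=q_l-\sum_{i\in J}q_iM'_{il}.
\]
Since $M'$ is positive, this also shows that $q_l>0$. Thus $(Q',N')$ is balanced.

For $z'\in\C^J$, let $z\in\C^n$ have coordinates $p_lz'_l$ on $J$ and $0$ elsewhere. The condition $z\in K$ defines a subspace $K'\subseteq\C^J$ with $\operatorname{codim}K'\le\operatorname{codim}K$. The functions $F_i'$ of the pair $(Q',N')$ satisfy $F'_i(z')=F_i(z)$ for $i\in J$. By Lemma~\ref{lem:row} and \eqref{eq:budget}, some $z'\in K'$ has
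\[
\sum_{i\in J}F'_i(z')\ge\sum_{i\in J}q_i-\operatorname{codim}K'\ge\varphi(\mathbf 1)-\operatorname{codim}K.\qedhere
\]
\end{proof}

\subsection{Diagonal Patterns}\label{sec:diagonal}

\begin{theorem}\label{thm:main}
Every complex $n\times\dots\times n$ tensor $T$ of order $d\ge2$ satisfies
\begin{equation}\label{eq:main}
\sum_{i=1}^n\frac{|T_{i\dots i}|}{R_i^k(T)}\le\prank T\qquad\text{for each }k\in[d],
\end{equation}
and consequently
\begin{equation}\label{eq:sqrt}
\Big(\sum_{i=1}^n\sqrt{|T_{i\dots i}|}\Big)^2\le\prank T\cdot\|T\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:sqrt} follows from \eqref{eq:main} by Cauchy--Schwarz, since $\sum_iR^k_i(T)=\|T\|_1$. By symmetry it is enough to prove $h(T)\le\prank T$, which we do by induction on $d$.

Write $T$ as a sum of $r=\prank T$ split tensors. Suppose that $c$ of them use the bipartition $[d-1]\sqcup\{d\}$, and let $u_1,\dots,u_c\in\C^n$ be their factors in the last index. Put
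\[
K=\Big\{z:\sum_lu_t(l)z_l=0\ \text{ for }t=1,\dots,c\Big\},\qquad (T_z)_x=\sum_lT_{x,l}\,z_l\quad(x\in[n]^{d-1}).
\]
Let $z\in K$. Contraction with $z$ annihilates these $c$ terms and turns each other term into a split tensor of order $d-1$. If $d=2$, then $c=r$ and $T_z=0$. If $d>2$, the induction hypothesis applies. In both cases $h(T_z)\le r-c$.

Now define
\begin{equation}\label{eq:QN}
Q_{il}=T_{i\dots il},\qquad N_{il}=\sum_{y\in[n]^{d-2},\ y\ne(i,\dots,i)}|T_{i,y,l}| ,
\end{equation}
with $N=0$ if $d=2$. Then $\sum_lM_{il}=R^1_i(T)$. The $i$-th diagonal entry of $T_z$ is $(Qz)_i$, and $R_i^1(T_z)\le|(Qz)_i|+\sum_lN_{il}|z_l|$. Therefore
\begin{equation}\label{eq:upper}
\sum_iF_i(z)\le h(T_z)\le r-c\qquad\text{for all }z\in K.
\end{equation}
Since $\operatorname{codim}K\le c$, Proposition~\ref{prop:contraction} gives $h(T)-c\le r-c$.
\end{proof}

For $d=2$, inequality \eqref{eq:main} is \eqref{eq:FH}. For a diagonal tensor its left side counts the nonzero entries, which recovers the lemmas of Tao and Naslund over $\C$. We can now answer Problem~\ref{prob:image}.

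\begin{theorem}\label{thm:completability}
Let $\diag(a)$ have any order $d\ge2$, and put $\sigma=\sum_i\sqrt{a_i}$.
\begin{enumerate}
\item If $\diag(a)$ has an $r$-completion, then $\sigma^2\le r$.
\item If $\sigma^2\le r-\frac{r^2}4\max_ia_i$, then $\diag(a)$ can be completed to an $r$-mixture.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is \eqref{eq:sqrt}. For part 2, distribute the numbers $\sqrt{a_i}$ among $r$ bins, always adding the next one to a lightest bin. The final loads $L_1,\dots,L_r$ lie in an interval of length $\max_i\sqrt{a_i}$, so their variance is at most $\frac14\max_ia_i$. Hence $\sum_tL_t^2\le\sigma^2/r+\frac r4\max_ia_i\le1$, and Proposition~\ref{prop:mixtures} applies.
\end{proof}

A probability tensor of partition rank three may need arbitrarily many nonnegative terms. To reproduce only its diagonal, five are enough.

\begin{corollary}\label{cor:classes}
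If $\diag(a)$ has an $r$-completion, then it can be completed to a $(2r-1)$-mixture. If moreover $\beta=\sqrt{r\max_ia_i}<1$, then it can be completed to a $\lceil r/(1-\beta)\rceil$-mixture.
\end{corollary}

\begin{proof}
Suppose that $t\in(0,1]^n$ satisfies $\sum t_i\le r$ and $\sum a_i/t_i\le1$. Call $\sum_{i\in B}t_i$ the load of a block $B$. By Cauchy--Schwarz, every partition with all loads at most one satisfies \eqref{eq:partition}.

If $P$ is an $r$-completion, then $t_i=a_i/R_i^1(P)$ is such a vector by \eqref{eq:main}. Among the partitions with all loads at most one, take one with the fewest blocks. Any two of its blocks have total load greater than one, so it has fewer than $2r$ blocks.

For the second claim take $t_i=\sqrt{ra_i}\le\beta$, which is admissible because $\sigma\le\sqrt r$. Fill the blocks one after another, opening a new block only when the next index does not fit. Every block but the last has load greater than $1-\beta$, so there are at most $\lceil r/(1-\beta)\rceil$ blocks.
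\end{proof}

\subsection{General Partial Tensors}\label{sec:general}

Kubjas and Rosen pass from diagonal to block patterns by merging rows and columns \cite[Section 2.2]{KR}. The same device extends our necessary condition to every pattern and format. Call two specified positions adjacent if they agree in some coordinate.

\begin{corollary}
Consider a partial tensor of format $n_1\times\dots\times n_d$. Let $b_1,\dots,b_m$ be the sums of its specified entries over the connected components of the adjacency graph. If it has an $r$-completion, then $\sum_j\sqrt{b_j}\le\sqrt r$.
\end{corollary}

\begin{proof}
In each coordinate, different components use disjoint sets of values. Take an $r$-completion, add up the slices within each of these sets, and delete the remaining slices. Doing so in every coordinate preserves split tensors. The result is a nonnegative $m\times\dots\times m$ tensor with partition rank at most $r$, total sum at most one, and $j$-th diagonal entry at least $b_j$. Apply \eqref{eq:sqrt}.
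\end{proof}

\section{The Set of Completions of an Extremal Diagonal}\label{sec:completions}

We turn to Problem~\ref{prob:fiber}. For $r=1$ and $d=2$, the following theorem is the uniqueness statement of Kubjas and Rosen.

\begin{theorem}\label{thm:completions}
Suppose that $\sum_i\sqrt{a_i}=\sqrt r$. The $r$-completions of $\diag(a)$ are exactly the tensors
\[
\sum_{B\in\pi}P_{B,S_B}(a),
\]
where $\pi$ is a partition of $[n]$ with $\sum_{i\in B}\sqrt{a_i}=1/\sqrt r$ for every block $B$, and the sets $\varnothing\ne S_B\subsetneq[d]$ are arbitrary. Their number is $\sum_\pi(2^{d-1}-1)^{b(\pi)}$, where $b(\pi)$ counts the blocks of $\pi$ with more than one element.
\end{theorem}

\begin{proof}
Such a partition has $r$ blocks, and each contributes $1/r$ to the total sum. So the listed tensors are $r$-completions. The support of such a tensor determines $\pi$, and it determines the unordered pair $\{S_B,S_B^c\}$ whenever $|B|>1$. For $|B|=1$ the choice of $S_B$ has no effect. This gives the count.

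For the converse, call a nonnegative tensor $T$ \emph{tight} if it has diagonal entries $q_i^2$ with $q_i>0$, and
\[
\|T\|_1=\sum_iq_i\ge\prank T .
\]
If $P$ is an $r$-completion, then $rP$ is tight with $q_i=\sqrt{ra_i}$. Write $q^2=(q_1^2,\dots,q_n^2)$. It suffices to show that every tight tensor has the \emph{block form} $\sum_{B\in\pi}P_{B,S_B}(q^2)$, with $\sum_{i\in B}q_i=1$ for each $B$. We use induction on $n+d$, allowing $n=1$.

Let $T$ be tight and put $r=\sum q_i$. By \eqref{eq:sqrt}, $\prank T=r$. For each $k$, inequality \eqref{eq:main} gives
\[
r^2=\Big(\sum_iq_i\Big)^2\le\Big(\sum_i\frac{q_i^2}{R^k_i(T)}\Big)\Big(\sum_iR_i^k(T)\Big)\le r^2 .
\]
Equality in Cauchy--Schwarz yields
\begin{equation}\label{eq:marginals}
R^k_i(T)=q_i\qquad\text{for all }i\text{ and }k .
\end{equation}
Fix a decomposition of $T$ into $r$ split tensors.

\smallskip\noindent\textbf{Some term splits off a single index.}
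After permuting the indices, we may assume that it is the last one. Define $c\ge1$, $u_1,\dots,u_c$ and $K$ as in the proof of Theorem~\ref{thm:main}. Define $Q$ and $N$ by \eqref{eq:QN}, and then divide their $i$-th rows by $q_i$. This does not change $F_i$. By \eqref{eq:marginals}, the resulting pair is balanced, with $Q_{ii}=q_i$. For the random vector \eqref{eq:z}, the relations \eqref{eq:upper}, \eqref{eq:row} and \eqref{eq:budget} give
\[
r-c\ \ge\ \sum_i\E F_i(z)\ \ge\ \sum_i(q_i-\ell_i)\ =\ r-\operatorname{codim}K\ \ge\ r-c .
\]
So $\operatorname{codim}K=c$, and equality holds in \eqref{eq:row} for every $i$.

Let $I=\{i:\theta_i\ne0\}$ and $J=[n]\setminus I$. For $i\in I$, Lemma~\ref{lem:row} shows that $|\theta_i|=1$ and $\omega_i=q_i$, that the $i$-th row of $N$ vanishes, and that $Q_{ij}=\omega_j\theta_i^*\theta_j$. In particular $\sum_{i\in I}q_i=c$ by \eqref{eq:budget}, and
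\[
\sum_jQ_{ij}\theta_j^*=\theta_i^*\sum_j\omega_j\theta_j\theta_j^*=\theta_i^* .
\]
The $Q_{ij}$ are nonnegative and sum to one over $j$. A unit vector is an extreme point of the unit ball, so $\theta_j=\theta_i$ whenever $Q_{ij}>0$. Thus $Q_{ij}=q_j$ if $\theta_j=\theta_i$, and $Q_{ij}=0$ otherwise.

Partition $I$ into the classes $B$ on which $\theta_i$ is constant. We have shown that $\sum_{i\in B}q_i=1$ for each class, and that the entries of $T$ with first index in $I$ form the tensor $T'=\sum_BP_{B,\{d\}}(q^2)$. This tensor already has $R^k_i(T')=q_i$ for all $i\in I$ and all $k$. By \eqref{eq:marginals}, the nonnegative tensor $T-T'$ is supported on $J^d$.

If $J$ is empty we are done. Otherwise, the restriction of $T$ to $J^d$ has total sum $r-c=\sum_{i\in J}q_i$. For $l\in J$ we have $e_l\in K$, so $u_1,\dots,u_c$ vanish on $J$, and the restriction has partition rank at most $r-c$. It is therefore tight, and it has block form by induction.

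\smallskip\noindent\textbf{No term splits off a single index.}
Then $d\ge4$. Let $T^{(k)}$ be obtained from $T$ by summing over the $k$-th index. Every term remains split, so $\prank T^{(k)}\le r$. The total sum of $T^{(k)}$ is $r$, and its diagonal entries are at least $q_i^2$. By \eqref{eq:sqrt} they equal $q_i^2$. Hence every $T^{(k)}$ is tight, and it has block form by induction.

Let $(X_1,\dots,X_d)$ have law $T/r$. Block form of $T^{(k)}$ means the following. The variables other than $X_k$ all lie in one block, and each block occurs with probability $1/r$. Given the block $B$, these variables fall into two groups, the variables within a group are equal, and the two common values are independent with law $(q_i)_{i\in B}$.

Fix a block $B$ of $T^{(d)}$, with groups $S\sqcup S'=[d-1]$. Since $d-1\ge3$, we may assume that $S$ contains two elements $k,k'$. Pick $k''\in S'$. The pair $(X_{k'},X_{k''})$ takes every value in $B\times B$ with positive probability, so $B$ lies in one block of $T^{(k)}$. The $q_i$ sum to one over both sets, so $B$ is that block.

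Condition on $X_{k'}\in B$. If $|B|=1$, then all $d$ variables are equal. If $|B|>1$, then $k'$ and $k''$ lie in different groups for $T^{(k)}$, and $d$ shares a group with one of them. In either case $X_d=X_{k'}$ almost surely or $X_d=X_{k''}$ almost surely. Adding $d$ to $S$ or to $S'$ accordingly, for each block $B$, puts $T$ in block form.
\end{proof}

\begin{example}
In Example~\ref{ex:intro}, the numbers $\sqrt{a_i}$ are proportional to $1,\dots,6$. The only partition into three blocks of equal sum is $\{1,6\},\{2,5\},\{3,4\}$, so there are $3^3=27$ completions. The diagonal $a=\frac3{16}(1,1,1,1)$ also has $\sum\sqrt{a_i}=\sqrt3$. It admits no such partition, so it has no $3$-completion in any order.
\end{example}

\begin{corollary}
For fixed $d\ge2$ and $r\ge2$, it is NP-hard to decide whether a rational partial tensor $\diag(a)$ has an $r$-completion.
\end{corollary}

\begin{proof}
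It is NP-hard to decide whether a list of positive integers with sum $2V$ can be divided into two parts of sum $V$ \cite{Karp}. Append $r-2$ copies of $V$, call the resulting list $w_1,\dots,w_n$, and put $a_i=w_i^2/(rV^2)$. Then $\sum\sqrt{a_i}=\sqrt r$. By Theorem~\ref{thm:completions}, an $r$-completion exists if and only if the $w_i$ can be divided into $r$ parts of sum $V$. This holds if and only if the original list can be divided into two such parts.
\end{proof}

\section{Generalizations: More Factors and Exact Regions}\label{sec:generalizations}

For rank-one tensors of order $d$, the square roots are replaced by $d$-th roots \cite[Theorem 4.1]{KR}. The higher-rank form of that bound is much easier than Theorem~\ref{thm:main}, because tensor rank controls the flattenings.

\begin{proposition}\label{prop:cp}
If a probability tensor $P$ with diagonal $a$ has complex tensor rank at most $r$, then $\sum_ia_i^{1/d}\le r^{1-1/d}$.
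\end{proposition}

\begin{proof}
The fibers of $P$ in direction $k$ span a space $L_k$ of dimension at most $r$. Let $\kappa^k_i$ be the maximum of $|x_i|/\|x\|_1$ over nonzero $x\in L_k$. Applying \eqref{eq:FH} to a matrix whose $i$-th row is a maximizer gives Hoffman's bound $\sum_i\kappa_i^k\le r$ (see \cite[Section 3.1]{Lavi}). Using the definition of $\kappa^k_i$ for $k=d,\dots,2$ in turn, we get $a_i\le R^1_i(P)\,\kappa_i^2\cdots\kappa_i^d$. H\"older's inequality finishes the proof.
\end{proof}

We leave two questions open. The first interpolates between Theorem~\ref{thm:completability}, which is the case $k=2$, and Proposition~\ref{prop:cp}, which is the case $k=d$.

\begin{problem}
Suppose that a probability tensor with diagonal $a$ is a sum of $r$ complex tensors, each of which factors along its own partition of $[d]$ into $k$ nonempty parts. Must $\sum_ia_i^{1/k}\le r^{1-1/k}$ hold?
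\end{problem}

The second concerns the range $r-\frac{r^2}4\max_ia_i<(\sum_i\sqrt{a_i})^2<r$. Outside this range, Theorems~\ref{thm:completability} and~\ref{thm:completions} show that $\diag(a)$ has an $r$-completion if and only if it can be completed to an $r$-mixture. Inside it, we have proved only the weaker Corollary~\ref{cor:classes}. For $d=2$ the equivalence holds everywhere, by \cite[Theorem 5.4]{Lavi}.

\begin{problem}
For $d\ge3$, can every $\diag(a)$ that has an $r$-completion be completed to an $r$-mixture?
\end{problem}

\begin{thebibliography}{99}

\bibitem{CRY} M.~Cai, C.~O.~Recke and T.~Yahl, Completions to discrete probability distributions in log-linear models, arXiv:2312.15154.

\bibitem{FH} K.~Fan and A.~J.~Hoffman, Lower bounds for the rank and location of the eigenvalues of a matrix, in \emph{Contributions to the Solution of Systems of Linear Equations and the Determination of Eigenvalues}, National Bureau of Standards Applied Mathematics Series 39, 1954, 117--130.

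\bibitem{KKKR} T.~Kahle, K.~Kubjas, M.~Kummer and Z.~Rosen, The geometry of rank-one tensor completion, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 200--221.

\bibitem{Karp} R.~M.~Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{KM} K.~Kubjas and L.~Mets\"alampi, Geometry of low nonnegative rank matrix completion, arXiv:2601.07658.

\bibitem{KR} K.~Kubjas and Z.~Rosen, Matrix completion for the independence model, arXiv:1407.3254.

\bibitem{Lavi} Y.~Lavi, Vector packing and sharp bounds for matrices of bounded rank, arXiv:2612.02539.

\bibitem{Lewis} D.~R.~Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.

\bibitem{Naslund} E.~Naslund, The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$, \emph{J. Combin. Theory Ser. A} 174 (2020), 105190; arXiv:1701.04475.

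\bibitem{Tao} T.~Tao, A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound, blog post, \emph{What's new}, 18 May 2016.

\end{thebibliography}

\end{document}
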